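\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,bm,algorithm,algorithmic}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\Agg}{\operatorname{Agg}}
\newcommand{\Cmp}{\operatorname{Cmp}}
\newcommand{\xb}{\bar{\bm x}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Over-the-Air Federated Multi-Task Learning at the Description Length of the Optimal Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we strengthen the convergence theorem of Ma et al.\ for over-the-air federated multi-task learning (OA-FMTL) by redesigning the transceiver for the same fading channel. Let $\kappa$ be the largest condition number of the tasks, and fix any prior distribution on the joint model. Up to a geometrically decaying term, our scheme attains twice the $e^{-H}$-quantile of the excess loss under the prior, using $O(\kappa H)$ nats of channel capacity for a fixed set of devices. This cost does not depend on the model dimension or the number of tasks, and no bound on data heterogeneity is needed. Two converses hold for all transceivers: the quantile is the right benchmark for every prior, and the cost $\kappa H$ is optimal up to a constant in the worst case. An uninformative prior gives accelerated convergence with no error floor. For well-conditioned tasks sharing a low-rank representation, we prove a saving of the order of the number of tasks over separate training.
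\end{abstract}

\section{Introduction}
Federated learning (FL) trains models on data that stay at wireless devices, and its speed is usually limited by the uplink to the edge server (ES). Over-the-air computation eases this limit by letting the channel add the local updates \cite{amiri}. The authors in \cite{ma} extended the approach to $N$ tasks, whose gradients are sparsified, compressed and superimposed. They bounded the excess loss by a geometric term plus a residual due to sparsification, device selection and imperfect recovery \cite[Theorem 1]{ma}; see also \cite{ma2}. This residual does not vanish with time, and the bound does not show when sharing the channel is better than dividing it.

Sharper rates are known for noiseless links. Error feedback can remove the residual when the local losses are smooth \cite{ef21,tight}. For dimension $d$ and condition number $\kappa$, accelerated methods halve the error with $O(d\sqrt\kappa)$ random projections of the gradient \cite{ns,rsnag}. The closest works to ours reduce the dependence on $d$ through the geometry of a norm. The authors in \cite{dgg} treated $\ell_1$-bounded solutions with directional derivatives, those in \cite{jkt,ijll} developed restarted stochastic methods for sparse or low-rank solutions, and those in \cite{acharya} obtained sublinear communication for norm-bounded linear models. These bounds concern particular structures and carry logarithms of $d$. As for converses, the round bounds in \cite{as} restrict the algorithm, the bit bounds in \cite{ak} do not grow with $\kappa$, and \cite{jha} treats over-the-air optimization without smoothness.

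In this paper, we show that the uplink cost is governed by the joint description length of a good set of $N$ models, measured under an arbitrary prior. To be specific, if the good models have prior mass $e^{-H}$, then a cost of order $\kappa H$ suffices, and less suffices when $d$ is moderate. We also construct problems on which every transceiver pays $\Omega(\kappa H)$. To our knowledge, neither the bound for arbitrary priors nor its exact order was known, even for noiseless links. The result concerns communication only: the computation at the ES is not efficient in general.

Several ingredients are borrowed. Our inner iteration follows accelerated stochastic approximation \cite{lan}, with the pairing of a Euclidean gradient step and a non-Euclidean mirror step from \cite{dgg}. Exponential reweighting and its analysis by change of measure are standard in PAC-Bayesian theory \cite{catoni}. Computing a sum by a common linear hash goes back to \cite{km,ng}. The converse embeds lopsided set disjointness \cite{patrascu} in a quadratic loss and uses the direct-sum method of \cite{bjks}.

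\section{System Model}
\subsection{Federated Multi-Task Learning}
We adopt the model of \cite{ma}, with $N$ tasks and $M$ devices. Device $m$ has $K_{nm}$ samples of task $n$ and a differentiable local loss $\cL_{nm}$. The objective is
\begin{equation}
\cL(\bm\theta)=\sum_{n=1}^N\cL_n(\bm\theta_n),\qquad
\cL_n=\frac{\sum_mK_{nm}\cL_{nm}}{\sum_mK_{nm}},
\end{equation}
where $\bm\theta_n\in\R^{d_n}$ and $d=\sum_nd_n$. Denote the minimizer by $\bm\theta^\star$ and the initial model by $\bm\theta^{(1)}$. The ES knows a bound $\Delta\ge\cL(\bm\theta^{(1)})-\cL(\bm\theta^\star)$.

A \emph{prior} is any Borel probability measure $\Pi$ on $\R^d$. It is a design choice, and $\bm\theta^\star$ need not be drawn from it or lie in its support. For $H>0$, define the quantile
\begin{equation}\label{quantile}
\varepsilon_\Pi(H)=\min\big\{\epsilon:\Pi\{\bm\theta:\cL(\bm\theta)-\cL(\bm\theta^\star)\le\epsilon\}\ge e^{-H}\big\}.
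\end{equation}
For example, if $\Pi$ is uniform on $e^H$ joint models, then $\varepsilon_\Pi(H)$ is the excess loss of the best of them.

\subsection{Over-the-Air Channel Model}
In round $t$ the ES receives
\begin{equation}\label{channel}
\bm r^{(t)}=\sum_{m=1}^Mh_m^{(t)}\bm s_m^{(t)}+\bm w^{(t)}\in\mathbb C^s,\qquad\|\bm s_m^{(t)}\|^2\le P,
\end{equation}
where the noise entries are i.i.d.\ $\mathcal{CN}(0,\sigma_w^2)$. The downlink is error-free and also supplies common randomness. We condition on the channel gains. Each device knows its own gain and is \emph{scheduled} when $|h_m^{(t)}|\ge\zeta$, for a threshold $\zeta>0$. The rounds are grouped into \emph{frames} of length $\tau$, and we write
\begin{equation}
E=\frac{\zeta^2P}{\tau\sigma_w^2},\qquad C=s\ln\Big(1+\frac Es\Big).
\end{equation}
Throughout, $O(\cdot)$ hides only absolute constants unless stated otherwise.

\section{Prior-Aided Over-the-Air Federated Multi-Task Learning Framework}
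\subsection{Transceiver Design}
Let $\Omega_n$ and $L_n$ be the strong convexity and smoothness constants of task $n$ (Assumptions \ref{a1} and \ref{a2} below), and put $\kappa=\max_nL_n/\Omega_n$. We use the coordinates $\bm x$ whose $n$-th block is $\sqrt{\Omega_n}(\bm\theta_n-\bm\theta_n^{(1)})$, and transport $\Pi$ accordingly. The excess loss $F(\bm x)=\cL(\bm\theta)-\cL(\bm\theta^\star)$ is then $1$-strongly convex and $\kappa$-smooth, so
\begin{equation}\label{facts}
\tfrac12\|\bm x-\bm x^\star\|^2\le F(\bm x)\le\tfrac\kappa2\|\bm x-\bm x^\star\|^2,\quad\|\nabla F\|^2\le2\kappa F.
\end{equation}
Up to a constant, $F=\sum_mf_m$, where $f_m$ is the weighted sum of the local losses of device $m$.

\subsubsection{Transmitter Design}
The devices serve one type of request, $\Agg(\bm v;\nu,U)$. Here $\bm v=\sum_m\bm v_m\in\R^\ell$, device $m$ holds $\bm v_m$, and $U\ge\nu>0$ are a range and a precision. Device $m$ rounds each entry of $M\bm v_m/\nu$ to an adjacent integer, independently and without bias, and obtains $\bm j_m\in\mathbb Z^\ell$. Thus $\tilde{\bm v}=\frac\nu M\sum_m\bm j_m$ satisfies
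\begin{equation}\label{round}
\E\tilde{\bm v}=\bm v,\qquad\|\tilde{\bm v}-\bm v\|_\infty\le\nu .
\end{equation}
With a fresh common matrix $\bm\Phi$, uniform on $[0,1)^{\ell'\times\ell}$, the device sends $\bm\Phi\bm j_m\bmod1\in[-\frac12,\frac12)^{\ell'}$ by channel inversion. These symbols are bounded whatever the size of $\bm v_m$.

For gradients we use $\bm v_m=\bm A\nabla f_m=\sum_n\bm A_n\nabla_nf_m$, where $\bm A=[\bm A_1,\dots,\bm A_N]$ has i.i.d.\ standard Gaussian entries. The tasks are therefore superimposed as in \cite{ma}, but nothing is sparsified.

\subsubsection{Receiver Design}
A request is \emph{correct} if the ES returns $\tilde{\bm v}$ when $\|\tilde{\bm v}\|\le U\sqrt\ell$, and returns ``overflow'' otherwise. The decoder is given in Appendix \ref{app:agg}.

The ES does not try to separate the gradients of the tasks. It keeps a model $\xb$, a radius $r$ and a distribution $Q$ on joint models, and updates them in epochs. Given $H$, an integer $J\ge1$ and a failure probability $\delta$, set
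\begin{gather*}
\Lambda=\ln\frac{4MJ\kappa}\delta,\quad\gamma=\frac HJ,\quad I=\lceil40\sqrt\kappa\rceil,\quad\ell_0=\lceil c_1\Lambda\rceil,\\
b=\ell_0+\big\lceil c_1\min\{\gamma\sqrt\kappa,\ \gamma+\sqrt{\gamma d}\}\big\rceil,\quad\eta=\frac b{16\kappa(b+d)},\\
\alpha_i=\frac i{8\kappa},\quad S_i=\sum_{j\le i}\alpha_j=\frac{i(i+1)}{16\kappa},\quad\lambda_i=\frac{\alpha_i}{S_i}=\frac2{i+1},
\end{gather*}
where $c_1$ is a sufficiently large absolute constant.

Within an epoch, let $\pr$ be the projection onto the ball of radius $r$ about $\xb$. Put $\omega=r^2/\gamma$, $\nu_0=r^2/(100I)$, and
\[
\Cmp(\bm y',\bm y)=\Agg\big(F(\bm y')-F(\bm y);\nu_0,10^6\kappa r^2\big).
\]
Given $Q_{i-1}$, $\bm z_{i-1}=\E_{Q_{i-1}}\pr(\bm x)$ and a gradient estimate $\hat{\bm g}$, let $\bm\xi$ minimize the smooth, strongly convex function
\[
\tfrac12\|\bm\xi-\alpha_i\hat{\bm g}\|^2+\omega\ln\E_{Q_{i-1}}e^{-\ip{\bm\xi}{\pr(\bm x)-\bm z_{i-1}}/\omega}.
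\]
The ES then sets
\begin{equation}\label{tilt}
dQ_i\propto e^{-\ip{\bm\xi}{\pr(\bm x)}/\omega}\,dQ_{i-1},\qquad\bm z_i=\E_{Q_i}\pr(\bm x).
\end{equation}
The optimality condition for $\bm\xi$ reads
\begin{equation}\label{opt}
\bm\xi=\alpha_i\hat{\bm g}+\bm z_i-\bm z_{i-1}.
\end{equation}
Algorithm \ref{alg} gives the whole scheme. If a request other than a pilot overflows, the ES stops and outputs $\xb$.

\begin{algorithm}[t]
\caption{Prior-aided OA-FMTL.}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Initialize} $\xb=\bm0$, $r=\sqrt\Delta$, $Q=\Pi$
\FOR{each of $1400J$ epochs}
\STATE $\bm y_0=\xb$, $Q_0=Q$, $\bm z_0=\E_Q\pr(\bm x)$
\FOR{$i=1,\dots,I$}
\STATE Broadcast $\bm x_i=(1-\lambda_i)\bm y_{i-1}+\lambda_i\bm z_{i-1}$; write $\bm g=\nabla F(\bm x_i)$
\STATE \emph{Pilot:} draw a Gaussian $\bm A'\in\R^{\ell_0\times d}$ and request $\bm p=\Agg(\bm A'\bm g;r/4,36r/\alpha_i)$
\STATE On overflow, set $r\leftarrow2r$ and go to the next epoch (\emph{abort})
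\STATE $\rho_i=2\|\bm p\|/\sqrt{\ell_0}+r/2$
\STATE Draw a Gaussian $\bm A\in\R^{b\times d}$ and request $\tilde{\bm v}=\Agg(\bm A\bm g;\rho_i/16,3\rho_i)$
\STATE $\hat{\bm g}=\bm A^T\tilde{\bm v}/b$; compute $Q_i,\bm z_i$ via (\ref{tilt})
\STATE $\bm y'=(1-\lambda_i)\bm y_{i-1}+\lambda_i\bm z_i-\eta\hat{\bm g}$
\STATE $\bm y_i=\bm y'$ if $\Cmp(\bm y',\bm y_{i-1})\le-\nu_0$, else $\bm y_i=\bm y_{i-1}$
\ENDFOR
\IF{$\Cmp(\bm y_I,\xb)\le-r^2/20$}
\STATE $\xb\leftarrow\bm y_I$, $r\leftarrow2r$ (\emph{descent})
\ELSE
\STATE $Q\leftarrow Q_I$, $r\leftarrow r/2$ (\emph{stall})
\ENDIF
\ENDFOR
\STATE Output the model corresponding to $\xb$
\end{algorithmic}
\end{algorithm}

\subsection{Performance Analysis of the Aggregation}
A device that is never heard cannot contribute its data, so some condition on scheduling is needed for exact convergence.

\begin{assumption}\label{a0}
Every device is scheduled at least once in each frame.
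\end{assumption}

Full participation is the case $\tau=1$. If a device is scheduled with probability $p_0$ independently across rounds, then $\tau=\lceil p_0^{-1}\ln(MT/\delta)\rceil$ is valid for $T$ rounds with probability at least $1-\delta$.

\begin{lemma}\label{lem:agg}
Let Assumption \ref{a0} hold and let $\delta'\in(0,1)$. For any $\bm j_1,\dots,\bm j_M$, a request can be made correct with probability at least $1-\delta'$, subject to (\ref{channel}), in
\[
O\Big(\tau\Big[1+\frac{\ell\ln(7MU/\nu)+\ln(1/\delta')}C\Big]\Big)\ \text{rounds.}
\]
\end{lemma}
\begin{IEEEproof}See Appendix \ref{app:agg}.\end{IEEEproof}

\subsection{Convergence Analysis}
Of the four assumptions on the losses in \cite{ma}, we keep the first two. We need neither second derivatives nor a bound on the sample gradients.

\begin{assumption}\label{a1}
Each $\cL_n$ is $\Omega_n$-strongly convex, with $\Omega_n>0$.
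\end{assumption}
\begin{assumption}\label{a2}
Each $\nabla\cL_n$ is $L_n$-Lipschitz.
\end{assumption}

Let $G=\{\bm x:F(\bm x)\le\varepsilon_\Pi(H)\}$, $Q^\star=\Pi(\cdot\,|\,G)$ and $D(Q)=\KL(Q^\star\|Q)$. By (\ref{quantile}), $D(\Pi)\le H$. Call a run \emph{regular} if every Gaussian matrix $\bm A$ drawn in it, pilots included, satisfies
\begin{equation}\label{regular}
\tfrac12\|\bm g\|\le\frac{\|\bm A\bm g\|}{\sqrt\ell}\le2\|\bm g\|,\qquad\|\bm A\|^2\le8(\ell+d),
\end{equation}
where $\ell$ is its number of rows. The next lemma shows that when an epoch with a small radius stalls, it moves $Q$ toward the good models.

\begin{lemma}\label{lem:epoch}
Let Assumptions \ref{a1} and \ref{a2} hold, and run Algorithm \ref{alg} with ideal requests that are always correct. Each epoch has a random variable $X$ with $\E[e^X\,|\,\text{earlier epochs}]\le1$ such that the following holds on a regular run.
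\begin{enumerate}
\item Only pilots overflow. An abort implies $F(\xb)>4r^2$. A descent lowers $F(\xb)$ by at least $r^2/21$.
\item At a stall with $F(\xb)>2\varepsilon_\Pi(H)$,
\[
D(Q_I)-D(Q_0)\le
\begin{cases}X-7\gamma,&r^2\le F(\xb),\\X+13\gamma,&r^2>F(\xb).\end{cases}
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}See Appendix \ref{app:epoch}.\end{IEEEproof}

Since $Q$ is carried from one epoch to the next, the budget $H$ is spent only once over all scales. This gives our main result.

\begin{thm}\label{thm:main}
Let Assumptions \ref{a0}--\ref{a2} hold. Fix any prior $\Pi$, any integer $J\ge1$, any $\delta\in(0,1)$ and any $H\ge\max\{J,\ln(2/\delta)\}$. Algorithm \ref{alg} uses
\begin{multline}\label{T}
T=O\bigg(\frac{\tau\ln(2M)}C\min\Big\{\kappa H,\sqrt{\kappa H(H+dJ)}\Big\}\\
+\tau J\sqrt\kappa\Big(1+\frac{\Lambda^2}C\Big)\bigg)
\end{multline}
rounds. With probability at least $1-\delta$, its output satisfies
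\begin{equation}\label{main}
\cL(\bm\theta^{(T+1)})-\cL(\bm\theta^\star)\le\max\big\{2^{-J}\Delta,\ 2\varepsilon_\Pi(H)\big\}.
\end{equation}
\end{thm}
\begin{IEEEproof}See Appendix \ref{app:main}.\end{IEEEproof}

When $C\ge\Lambda^2$, the second term of (\ref{T}) amounts to $O(J\sqrt\kappa)$ frames, the iteration count of accelerated gradient descent with exact gradients. The first term is the price of the uplink. The residual in (\ref{main}) is a pure approximation error. Noise, fading and inter-task interference affect only the number of rounds, and data heterogeneity affects neither.

\subsection{Converse Analysis}
We now allow any transceiver. Its encoders may be arbitrary randomized functions of the whole local dataset, the channel gains and all past channel outputs. Let $M\ge2$ and
\[
C_T=\sum_{t=1}^T\sum_{m=1}^2s\ln\Big(1+\frac{2|h_m^{(t)}|^2P}{s\sigma_w^2}\Big).
\]

\begin{thm}\label{thm:conv}
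(a) Let $\Pi$ be any prior and $H>0$. Let $\cL(\bm\theta)=\frac12\|\bm\theta-\bm\theta^\star\|^2$ be held by device 1, with $\bm\theta^\star\sim\Pi$. Every transceiver satisfies
\[
\Pr\Big\{\cL(\bm\theta^{(T+1)})-\cL(\bm\theta^\star)<\tfrac14\varepsilon_\Pi(H)\Big\}\le\frac{C_T+\ln2}H.
\]
(b) Let $\kappa\ge12$ and $B=\lfloor\kappa/6\rfloor$. Take integers $k\ge N$ and $q\ge\max\{B,2^{72}\}$, and put $d=kBq$ and $H=k\ln(Bq)$. There are a prior $\Pi$ and a family of $N$-task problems with convex quadratic local losses, condition numbers at most $\kappa$, initial excess loss $\Delta=k$ and $\varepsilon_\Pi(H)=0$, with the following property. If a transceiver reaches excess loss at most $\Delta/32$ with probability at least $7/8$ on every member, then
\[
C_T\ge\kappa H/2304.
\]
\end{thm}
\begin{IEEEproof}See Appendix \ref{app:conv}.\end{IEEEproof}

Suppose that $M$, $\tau$ and $|h_m^{(t)}|/\zeta$ are bounded, so that $C_T=O(TC)$. Part (a) shows, for every prior, that an excess loss below $\varepsilon_\Pi(H)/4$ requires a capacity of order $H$. Part (b), together with Theorem \ref{thm:main} for $J=5$ and $\delta=1/8$, shows that the optimal number of rounds for its family is
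\[
\Theta(\kappa H/C)\qquad\text{whenever }C\le H\sqrt\kappa,
\]
at any signal-to-noise ratio. We do not claim that the second branch of the minimum in (\ref{T}), or the dependence on $M$ and $\tau$, is optimal.

\section{Analytical Comparisons}
We now specialize Theorem \ref{thm:main} and compare it with the bound and the time-division baseline of \cite{ma}.

\begin{coro}\label{cor}
Let Assumptions \ref{a0}--\ref{a2} hold and let $J\ge\ln(2\kappa/\delta)$. In general, put $d_\star=d$. If all $d_n$ equal $d_0$ and the vectors $\bm\theta_n^\star-\bm\theta_n^{(1)}$ lie in an unknown subspace of dimension $p\le\min\{d_0,N\}$, one may instead put $d_\star=p(d_0+N)$. Excess loss at most $2^{-J}\Delta$ is reached with probability at least $1-\delta$ in
\[
O\bigg(\tau J\sqrt\kappa\Big[1+\frac{\Lambda^2+\ln(2M)\min\{d_\star\sqrt\kappa,\sqrt{d_\star d}\}}C\Big]\bigg)
\]
rounds.
\end{coro}
\begin{IEEEproof}
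Put $R=\sqrt{2\Delta}\ge\|\bm x^\star\|$ and $\varrho^2=2^{-J-3}/\kappa$. The unit ball of an $\ell$-dimensional normed space has a $\varrho$-net of size at most $(1+2/\varrho)^\ell$. In the general case, cover the ball of radius $R$. In the low-rank case, write $\bm x^\star$ as a $d_0\times N$ matrix $\bm U\bm V^T$, where both factors have $p$ columns, $\|\bm U\|\le1$ and $\|\bm V\|_F\le R$, and cover each factor.

In both cases we get at most $(1+2/\varrho)^{d_\star}$ points, one of which is within $2\varrho R$ of $\bm x^\star$. By (\ref{facts}), its excess loss is at most $2^{-J-1}\Delta$. Apply Theorem \ref{thm:main} with the uniform prior on these points and $H=\max\{J,d_\star\ln(1+2/\varrho)\}=O(d_\star J)$, noting that $d_\star\le2d$.
\end{IEEEproof}

\emph{The bound in \cite{ma}.} With $k_n$ retained gradient entries and $r_n^2=1-k_n/d_n$, the contraction factor of task $n$ in \cite[Theorem 1]{ma} is asymptotically at least
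\[
1-\frac{\Omega_n}{L_n}\Big(1-3\beta_{n,2}\Big(\frac{2r_n}{1-r_n}\Big)^2\Big).
\]
The gradient assumption there implies $\|\nabla\cL_n\|^2\le\beta_{n,1}+\beta_{n,2}\|\nabla\cL_n\|^2$. If it holds on all of $\R^{d_n}$, then $\beta_{n,2}\ge1$, because $\nabla\cL_n$ is unbounded. That bound thus contracts only for $k_n>0.94d_n$. Even then it needs order $\kappa$ rounds per halving and leaves a residual. Corollary \ref{cor} with $d_\star=d$ has no residual for any $s$ and $P$. It needs $O(\sqrt\kappa)$ frames per halving once $C\ge d\ln(2M)+\Lambda^2$.

\emph{Time division.} Let $N\le d_0$ and $\delta\le1/2$. Let $M$, $\tau$ and $|h_m^{(t)}|/\zeta$ be bounded, and let $C+\Lambda^2\le d_0$, so that the uplink is the bottleneck. Training each task separately at the accelerated rate takes order $Nd_0J\sqrt\kappa/C$ rounds. For tasks of rank $p$, the bound of Corollary \ref{cor} is smaller by a factor of order
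\[
\max\big\{\sqrt{N/p},\ N/(p\sqrt\kappa)\big\}.
\]

For bounded $\kappa$ and $p$, this $N$-fold gain holds against every scheme that learns each task from its own slots only. To see this, let all tasks have the loss of Theorem \ref{thm:conv}(a) with one common minimizer, uniform on the ball of radius $\sqrt{2\Delta/N}$ about a common initial model. For a single task, $\varepsilon_\Pi(H)\ge e^{-2H/d_0}\Delta/N$. Taking $H=\frac{d_0}2\ln\frac{2^J}{8N}$ shows that each task needs $\Omega(d_0J/C)$ rounds once $J\ge4\log_2(8N)$.

The same argument on a ball of $\R^d$ gives $\Omega(dJ/C)$ rounds for unrelated tasks under every transceiver. For bounded $\kappa$, a worst-case gain beyond a constant therefore requires structure in the optimal models.

\section{Conclusion}
We gave an OA-FMTL scheme whose uplink cost is set by the joint description length of the models under any prior. Its worst-case cost $\kappa H$ is optimal up to a constant for a fixed set of devices, and it proves an $N$-fold multiplexing gain for related tasks. Efficient computation at the ES, and a matching converse when $dJ\ll\kappa H$, are not addressed here.

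\appendices
\section{Proof of Lemma \ref{lem:agg}}\label{app:agg}
Split the $\ell'$ symbols into packets of $\ell_f\le2s$ symbols, placed in real and imaginary parts. In its first scheduled round of a frame, a device sends the packet multiplied by $2\zeta\sqrt{P/\ell_f}/h_m^{(t)}$. This obeys (\ref{channel}). Each packet is repeated in $R_f$ frames, and the ES adds all the corresponding outputs and rescales. Modulo 1, it obtains $\bm\Phi\bm j+\bm n$, where $\bm j=\sum_m\bm j_m$ and $\bm n$ has i.i.d.\ Gaussian entries of variance $\sigma^2=\ell_f/(8R_fE)$.

Let $E_0=E/12000$. If $E_0\ge1$, take $R_f=1$ and $\ell_f=\min\{2s,\lfloor E_0\rfloor\}$. Otherwise take $\ell_f=1$ and $R_f=\lceil1/E_0\rceil$. Then $\sigma\le1/300$, and
\begin{equation}\label{rate}
(\ell_f/R_f)\ln(1/\sigma)\ge C/24000,\qquad R_f=O(1+1/C).
\end{equation}
Indeed, if $\ell_f=2s$, the first quantity is $s\ln(4E/s)\ge C$. Otherwise it is at least $E_0/2$. The remaining claims follow from $E\ge C$.

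Let $\mathcal J$ be the set of integer vectors of norm at most $MU\sqrt\ell/\nu$. A ball of radius $a\sqrt\ell$ in $\R^\ell$ has volume at most $(2\pi ea^2)^{\ell/2}$. Placing a unit cube around each point gives $|\mathcal J|\le(7MU/\nu)^\ell$. The ES looks for $\bm j'\in\mathcal J$ such that $\bm\Phi\bm j'$ is within $\sqrt{\sigma\ell'}$ of its observation on the torus. It returns $\nu\bm j'/M$, or overflow if there is no such vector.

The Chernoff bound gives
\[
\Pr\{\|\bm n\|^2>\sigma\ell'\}\le(\sigma^{-1}e^{1-1/\sigma})^{\ell'/2}\le\sigma^{\ell'/4}.
\]
For $\bm j'\ne\bm j$, the vector $\bm\Phi(\bm j-\bm j')+\bm n$ is uniform on the torus. Hence $\bm j'$ is accepted with probability at most $(2\pi e\sigma)^{\ell'/2}\le\sigma^{\ell'/4}$. Whether or not $\bm j\in\mathcal J$, the request is incorrect with probability at most $2|\mathcal J|\sigma^{\ell'/4}$. Take $\ell'=\lceil4\ln(2|\mathcal J|/\delta')/\ln(1/\sigma)\rceil$. The request lasts $R_f\lceil\ell'/\ell_f\rceil$ frames, and (\ref{rate}) completes the proof.

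\section{Proof of Lemma \ref{lem:epoch}}\label{app:epoch}
We use $\alpha_i\le41/(8\sqrt\kappa)$, $\kappa\alpha_i\lambda_i\le1/4$ and $100\le S_I\le108$. By (\ref{round}), the acceptance rule gives
\begin{equation}\label{mono}
F(\bm y_i)\le\min\{F(\bm y_{i-1}),\,F(\bm y')+2\nu_0\}.
\end{equation}

\emph{Step 1: ranges.} Suppose $F(\xb)\le4r^2$. By (\ref{facts}) and (\ref{mono}), $\|\bm y_{i-1}-\xb\|\le6r$ and $\|\nabla F(\bm y_{i-1})\|\le\sqrt{8\kappa}\,r$. Since $\|\bm z_{i-1}-\xb\|\le r$,
\[
\alpha_i\|\bm g\|\le\alpha_i\sqrt{8\kappa}\,r+7\kappa\alpha_i\lambda_ir\le17r.
\]
Thus $2\|\bm g\|+r/4\le36r/\alpha_i$, and by (\ref{round}) and (\ref{regular}) the pilot does not overflow. This proves the claim on aborts.

Now let $F(\xb)$ be arbitrary. If the pilot does not overflow, then
\begin{equation}\label{rho}
\alpha_i\rho_i\le75r,\qquad\|\bm g\|\le\rho_i\le4\|\bm g\|+r.
\end{equation}
The first bound holds by construction and the second by regularity. So $\|\tilde{\bm v}\|\le3\rho_i\sqrt b$, and the gradient request does not overflow. By (\ref{regular}) and the choice of $\eta$,
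\begin{equation}\label{step}
\kappa\eta^2\|\hat{\bm g}\|^2\le\frac\eta{2b}\|\tilde{\bm v}\|^2 .
\end{equation}
As $\eta\le1/(16\kappa)$ and $\rho_i\le600\kappa r/i$, this yields $\eta\|\hat{\bm g}\|\le320r/i\le320\lambda_ir$. By induction, $\bm x_i$, $\bm y'$ and $\bm y_i$ all lie within $321r$ of $\xb$. On that ball, $\|\nabla F\|\le\|\bm g\|+642\kappa r\le1242\kappa r$. Values of $F$ there differ by at most $8\cdot10^5\kappa r^2$, so no comparison overflows. Finally, $\nu_0\le r^2/4000$ gives the claim on descents. This proves part 1.

\emph{Step 2: one iteration.} Put $\bm u=\E_{Q^\star}\pr(\bm x)$, $\bm e=\hat{\bm g}-\bm g$ and $\bm\delta_i=\bm z_i-\bm z_{i-1}$. By (\ref{step}), (\ref{round}) and (\ref{regular}),
\begin{align*}
\kappa\eta^2\|\hat{\bm g}\|^2-\eta\ip{\bm g}{\hat{\bm g}}
&\le\frac\eta{2b}\big(\|\tilde{\bm v}-\bm A\bm g\|^2-\|\bm A\bm g\|^2\big)\\
&\le\frac\eta2\Big(\frac{\rho_i^2}{256}-\frac{\|\bm g\|^2}4\Big)\le\frac{\eta r^2}{128}-\frac{\eta\rho_i^2}{512},
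\end{align*}
where the last step uses $\rho_i^2\le32\|\bm g\|^2+2r^2$. Note that $\bm y'=\bm x_i+\lambda_i\bm\delta_i-\eta\hat{\bm g}$ and $\eta r^2/128+2\nu_0\le r^2/(24I)$. Smoothness and (\ref{mono}) therefore give
\begin{multline}\label{smooth}
S_iF(\bm y_i)\le S_iF(\bm x_i)+\alpha_i\ip{\bm g}{\bm\delta_i}+\tfrac14\|\bm\delta_i\|^2\\
+S_i\Big(\frac{r^2}{24I}-\frac{\eta\rho_i^2}{512}\Big).
\end{multline}
Since $S_i\bm x_i=S_{i-1}\bm y_{i-1}+\alpha_i\bm z_{i-1}$, convexity bounds the first two terms on the right by
\[
S_{i-1}F(\bm y_{i-1})+\alpha_iF(\bm u)+\alpha_i\ip{\bm g}{\bm z_i-\bm u}.
\]
By (\ref{opt}), $\alpha_i\bm g=\bm\xi-\bm\delta_i-\alpha_i\bm e$. The three resulting terms satisfy
\begin{align*}
\ip{\bm\xi}{\bm z_i-\bm u}&=\omega\big[D(Q_{i-1})-D(Q_i)-\KL(Q_i\|Q_{i-1})\big],\\
-2\ip{\bm\delta_i}{\bm z_i-\bm u}&=\|\bm z_{i-1}-\bm u\|^2-\|\bm z_i-\bm u\|^2-\|\bm\delta_i\|^2,\\
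-\alpha_i\ip{\bm e}{\bm z_i-\bm u}&\le\omega\KL(Q_i\|Q_{i-1})+\omega\ln Z_i,
\end{align*}
where $Z_i=\E_{Q_{i-1}}\exp(-\alpha_i\ip{\bm e}{\pr(\bm x)-\bm u}/\omega)$. The first line follows by integrating $\ln(dQ_i/dQ_{i-1})$ against $Q^\star-Q_i$. The third is the Donsker--Varadhan inequality. All divergences are finite because $\pr$ is bounded.

Define $V_i=S_i(F(\bm y_i)-F(\bm u))+\frac12\|\bm z_i-\bm u\|^2+\omega D(Q_i)$. Substitution in (\ref{smooth}) gives
\begin{equation}\label{onestep}
V_i-V_{i-1}\le\omega\ln Z_i+S_i\Big(\frac{r^2}{24I}-\frac{\eta\rho_i^2}{512}\Big).
\end{equation}

\emph{Step 3: the noise.} This step does not assume regularity. We define $\bm e$ and $Z_i$ from the rounded sum $\tilde{\bm v}$, even if it overflows. Condition on everything up to and including a pilot that did not overflow, and suppose $\|\bm g\|\le\rho_i$.

Let $\bm a_l^T$ be the rows of $\bm A$. For fixed $\bm w$, the variables $\tilde v_l\,\bm a_l^T\bm w$, $l\in[b]$, are independent with mean $\ip{\bm g}{\bm w}$. Each is a product of two variables of sub-Gaussian norms $O(\rho_i)$ and $O(\|\bm w\|)$, hence is sub-exponential. By \cite[Sec.~2.7]{versh}, there is an absolute constant $c_0$ such that
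\[
\E e^{b\ip{\bm e}{\bm w}}\le e^{c_0b\rho_i^2\|\bm w\|^2}\quad\text{whenever }c_0\rho_i\|\bm w\|\le1.
\]
Take $\bm w=-\alpha_i(\pr(\bm x)-\bm u)/(\omega b)$. Its norm is at most $2\alpha_i\gamma/(rb)$, so $\rho_i\|\bm w\|\le150\gamma/b\le150/c_1\le1/c_0$. By Fubini's theorem, $\E Z_i\le e^{\chi_i}$, where
\[
\omega\chi_i=4c_0\alpha_i^2\rho_i^2\gamma/b .
\]
Let $X$ be the sum of $\ln Z_i-\chi_i$ over the iterations of the epoch whose pilot does not overflow and has $\|\bm g\|\le\rho_i$. Membership is decided before $\bm A$ is drawn, so $\E[e^X\,|\,\text{earlier epochs}]\le1$.

For large $c_1$ we have
\begin{equation}\label{comp}
\omega\chi_i\le r^2/I+S_i\eta\rho_i^2/512.
\end{equation}
Indeed, if $b\ge c_1\gamma\sqrt\kappa$, the first term suffices, because $\alpha_i\rho_i\le75r$. Otherwise $b\ge c_1(\gamma+\sqrt{\gamma d})$, so $b^2\ge\frac12c_1\gamma(b+d)$. The second term then suffices, because $S_i\eta\ge\alpha_i^2b/(4(b+d))$.

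\emph{Step 4: a stall.} On a regular run, all $I$ iterations of a stalled epoch enter $X$. Sum (\ref{onestep}), and use (\ref{comp}), $S_0=0$ and $\|\bm z_0-\bm u\|\le2r$. A stall implies $F(\bm y_I)\ge F(\xb)-r^2/20-\nu_0$, and $\frac1{20}+\frac1{4000}+\frac1{24}<0.092$. Hence
\begin{multline}\label{stall}
D(Q_I)-D(Q_0)\le X+3\gamma\\
+\gamma S_I\Big(0.092-\frac{F(\xb)-F(\bm u)}{r^2}\Big).
\end{multline}

Write $\bar F=F(\xb)$. Every $\bm x\in G$ has $F(\bm x)\le\bar F/2$, and so $\|\bm x-\xb\|\le2.5\sqrt{\bar F}$ by (\ref{facts}). Convexity along the segment from $\xb$ to $\bm x$ gives
\[
F(\pr(\bm x))\le\bar F-\tfrac12\bar F\min\big\{1,\ r/(2.5\sqrt{\bar F})\big\}.
\]
By Jensen's inequality, $F(\bm u)$ obeys the same bound. Thus $F(\bm u)\le\bar F$ always, and $F(\bm u)\le\bar F-r^2/5$ if $r^2\le\bar F$. Inserting these bounds and $100\le S_I\le108$ in (\ref{stall}) proves part 2.

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
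There are $O(J\sqrt\kappa)$ iterations. Apply Lemma \ref{lem:agg} with $\delta'=e^{-c_1\Lambda}$. The quantity $\ell\ln(7MU/\nu)$ is $O(\Lambda^2)$ for a pilot, $O(b\ln2M)$ for a gradient request and $O(\Lambda)$ for a comparison. Summing over all requests and inserting the value of $b$ gives (\ref{T}).

For large $c_1$, the actual run agrees with the ideal run except with probability $\delta/4$. By the standard tail bounds for chi-square variables and Gaussian operator norms \cite{versh}, (\ref{regular}) fails with probability $O(e^{-\ell/4})$, and $\ell\ge c_1\Lambda$. So the ideal run is regular except with probability $\delta/4$.

Let $n_e=1400J$ be the number of epochs. Each epoch satisfies $\E[e^{\max\{X,0\}}\,|\,\text{earlier epochs}]\le2$. By Markov's inequality, except with probability $\delta/2$,
\begin{equation}\label{sumX}
\sum_{\text{epochs}}\max\{X,0\}\le n_e\ln2+\ln(2/\delta)\le n_e+H.
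\end{equation}

Suppose that these three events hold but (\ref{main}) fails. Since $F(\xb)$ never increases, it exceeds both $2^{-J}\Delta$ and $2\varepsilon_\Pi(H)$ throughout. Let $n_1$ count the stalls with $r^2\le F(\xb)$, and $n_2$ the other stalls.

First, the radius doubles only if $r^2\le21F(\xb)\le21\Delta$. As $r/\sqrt\Delta$ is a power of two, it never exceeds $8$. There are thus at most three more doublings than stalls, and
\begin{equation}\label{count}
n_e\le2n_1+2n_2+3.
\end{equation}

Next, let $\Gamma=\max\{0,\lceil\log_4(r^2/F(\xb))\rceil\}$, which is at most $J$ initially. Each of the $n_2$ stalls lowers $\Gamma$ by one. The other stalls and the aborts leave it at zero. Consider a descent at radius $r$ from the value $\bar F$ to $\bar F'$. If $4r^2\le\bar F'$, the new $\Gamma$ is zero. Otherwise Lemma \ref{lem:epoch} gives $\bar F/\bar F'\ge1+1/84$, so $\log_2(\bar F/\bar F')\ge1/84$. Then $\Gamma$ grows by at most
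\[
2+\tfrac12\log_2(\bar F/\bar F')\le169\log_2(\bar F/\bar F').
\]
These logarithms sum to at most $J$. Hence $n_2\le170J$.

Finally, $D(Q)$ is nonnegative, starts at most $H$, and changes only at stalls. Lemma \ref{lem:epoch} and (\ref{sumX}) give
\[
7\gamma n_1\le2H+13\gamma n_2+n_e.
\]
As $\gamma=H/J\ge1$, we get $7n_1\le2J+13n_2+n_e$. With (\ref{count}), this yields $5n_e\le4J+40n_2+21\le6825J$. This contradicts $n_e=1400J$ and completes the proof.

\section{Proof of Theorem \ref{thm:conv}}\label{app:conv}
Only devices 1 and 2 will hold data. Write $\bm w^{(t)}=\bm w_1^{(t)}+\bm w_2^{(t)}$ with independent Gaussian halves. Let $Y$ consist of all the randomness of the transceiver and all the signals $h_m^{(t)}\bm s_m^{(t)}+\bm w_m^{(t)}$ for $m=1,2$. The signals of the other devices and the output of the ES are functions of $Y$. We use three facts, where $\MI$ denotes mutual information.

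(F1) The Gaussian maximum-entropy bound, applied round by round, gives $\MI(\text{data};Y\,|\,W)\le C_T$. Here $W$ is any variable generated from the data independently of the noise and of the transceiver's randomness.

(F2) Given the data, the density of $Y$ is a product of two factors, each depending on $Y$ and on the data of one device. This holds because each signal depends only on that device's data and the past of $Y$.

(F3) If an event concerning $(V,Y)$ has probability at most $e^{-a}$ under the product of the marginals, then its probability is at most $(\MI(V;Y)+\ln2)/a$. This is the data-processing inequality for $\KL$.

\emph{Part (a).} Let $\hat{\bm\theta}$ be the output and $\varrho=\|\hat{\bm\theta}-\bm\theta^\star\|$. On the stated event, the closed ball of radius $2\varrho$ about $\bm\theta^\star$ has prior mass below $e^{-H}$. So does the closed ball of radius $\varrho$ about $\hat{\bm\theta}$, which it contains. If $\bm\theta^\star\sim\Pi$ is independent of $\hat{\bm\theta}$, the latter mass is the conditional distribution function of $\varrho$ evaluated at $\varrho$. It is then below $e^{-H}$ with probability at most $e^{-H}$. Apply (F3) and (F1).

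\emph{Part (b): the losses.} Distribute $k$ blocks of $Bq$ coordinates among the tasks, at least one per task, and start at $\bm0$. A block has $B$ groups of $q$ coordinates. For group $i$, device 1 holds $a_i\in[q]$ and device 2 holds $\bm b_i\in\{0,1\}^q$. Exactly one group $i^\star$ of the block has $b_{i,a_i}=1$. The loss of the block is
\[
\phi(\bm x)=\Big(\sum_ix_{i,a_i}-1\Big)^2+B\sum_i\sum_{l\ne a_i}x_{il}^2+B\sum_{i,l}(1-b_{il})x_{il}^2.
\]
The two devices have equal weights. Device 1 holds twice the first two terms, and device 2 twice the third.

Let $\bm e^\star$ be the unit vector at $(i^\star,a_{i^\star})$, and put $\bm v=\bm x-\bm e^\star$. In the last two sums, this coordinate has total weight zero and every other has weight $B$ or $2B$. By the Cauchy--Schwarz inequality,
\[
v_{i^\star,a_{i^\star}}^2\le2\Big(\sum_iv_{i,a_i}\Big)^2+2(B-1)\sum_{i\ne i^\star}v_{i,a_i}^2.
\]
Hence $\frac12\|\bm v\|^2\le\phi(\bm x)\le3B\|\bm v\|^2$. The condition number is at most $6B\le\kappa$, the minimizer is $\bm e^\star$, and $\phi(\bm0)=1$. Let $\Pi$ be uniform on the $(Bq)^k=e^H$ models that have one coordinate unit vector in each block. Then $\varepsilon_\Pi(H)=0$.

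Estimate $i^\star$ by the group that contains the largest output entry of the block. A wrong estimate forces $\|\bm v\|^2\ge\frac12$, and so $\phi\ge\frac14$. An excess loss of at most $k/32$ thus allows at most $k/8$ errors. The success probability $\bar\sigma$, averaged over the blocks, is therefore at least $3/4$.

\emph{One group.} Let $Y$ have a density $\psi_1(Y,a)\psi_2(Y,\bm b)$ given $(a,\bm b)\in[q]\times\{0,1\}^q$. Let $P^j$ be its law when $(a,\bm b)$ is uniform subject to $b_a=j$, and let $\iota=\MI(a,\bm b;Y)$ for $j=0$. With $\mu=\ln(\sqrt q/4)$, we claim that
\begin{equation}\label{index}
\TV(P^0,P^1)\le\tfrac18+(\iota+\ln2)/\mu.
\end{equation}

Under the unconditioned uniform law, $a$ and $\bm b$ are independent given $Y$. Let $p_Y$ be the posterior of $a$, and put $\mathcal H=\{l:p_Y(l)>q^{-1/2}\}$. Let $\mathcal E$ be the event that
\[
a\in\mathcal H\quad\text{or}\quad\sum_{l\notin\mathcal H}p_Y(l)(1-2b_l)>\tfrac1{16}.
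\]
Conditional independence gives $\E[(1-2b_a)\bm1_{\mathcal E^c}\,|\,Y]\le\frac1{16}$. Therefore
\[
\TV(P^0,P^1)=2\,\E\big(\E[1-2b_a\,|\,Y]\big)_+\le\tfrac18+\Pr\{\mathcal E\,|\,b_a=0\}.
\]
Now fix a value of $Y$. We have $|\mathcal H|\le\sqrt q$ and $\sum_{l\notin\mathcal H}p_Y(l)^2\le q^{-1/2}$. By Hoeffding's inequality, an independent uniform pair $(a,\bm b)$ satisfies $\mathcal E$ with probability at most $q^{-1/2}+e^{-\sqrt q/512}\le2q^{-1/2}$. Conditioning on $b_a=0$ at most doubles this probability. Now (F3) gives (\ref{index}).

\emph{All groups.} In each block, choose $i^\star$ uniformly and independently. Then choose the pairs $V_i=(a_i,\bm b_i)$ independently and uniformly subject to $b_{i,a_i}=\bm1\{i=i^\star\}$. Let $W$ contain every $i^\star$ and, for each group, a fair coin together with $a_i$ or $\bm b_i$, as selected by the coin.

Fix a block and two groups $i\ne l$. Let $P_i$ be the law of $Y$ given $i^\star=i$. Let $P_{il}=P_{li}$ be its law when both groups $i$ and $l$ are drawn subject to $b_a=1$. This law is well defined because each encoder sees only its own data. Put $\iota_{il}=\MI(V_l;Y\,|\,W,i^\star=i)$.

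Condition on $i^\star=i$ and on all of $W$ except its part for group $l$. The remaining inputs of the two devices are then independent of each other and of $V_l$. By (F2), the claim (\ref{index}) applies to group $l$. Under this conditioning,
\[
\MI(V_l;Y)\le\MI(a_l;\bm b_l)+\MI(a_l;Y\,|\,\bm b_l)+\MI(\bm b_l;Y\,|\,a_l).
\]
The first term is at most $\ln2$, and the sum of the other two averages to $2\iota_{il}$. By convexity of total variation,
\[
\TV(P_i,P_{il})\le\tfrac18+2(\iota_{il}+\ln2)/\mu.
\]

Let $\bar\iota$ be the average of $\iota_{il}$ over all blocks and ordered pairs. By the triangle inequality through $P_{il}$, the average of $\TV(P_i,P_l)$ is at most $\frac14+4(\bar\iota+\ln2)/\mu$. Testing whether the estimate equals $i$ shows that this average is at least $\bar\sigma-(1-\bar\sigma)/(B-1)\ge\frac12$. As $q\ge2^{72}$,
\[
\bar\iota\ge\mu/16-\ln2\ge(\ln q)/64.
\]
The groups are independent given $W$, so (F1) gives
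\[
C_T\ge\sum_{\text{all groups}}\MI(V_l;Y\,|\,W)\ge k(B-1)\bar\iota.
\]
Finally, $B-1\ge\kappa/18$ and $H\le2k\ln q$. Hence $C_T\ge\kappa H/2304$, which completes the proof.

\end{document}
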